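\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Ch}{\mathit{Ch}}

\title{Equivalent Choice Functions beyond Monotone Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study when a college's choice function is equivalent, in the cumulative offer algorithm, to one that satisfies substitutability and the law of aggregate demand. \citet{Schlegel2020} answered this question for students whose preferences are monotone in contract terms. We answer it for every truncation-closed restriction on how students rank the terms of each college, including no restriction. If the equivalent function may choose several contracts with one student and demand is counted in students, a single inequality is necessary and sufficient. If it must choose at most one contract per student, four conditions are, and they reduce to Schlegel's two for monotone preferences.

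When admissible lists are closed under unions, as under any partial order of terms, the first class is the unique maximal Cartesian, unital domain for stability, strategy-proofness and a weak form of non-bossiness. For monotone preferences we also show that observable substitutability alone gives a substitutable equivalent. If several contracts per student are allowed and demand is counted in contracts, deciding equivalence is NP-complete.

\emph{JEL-classification:} C78, D47
\end{abstract}

\section{Introduction}
The theory behind stable and strategy-proof clearing houses rests on two properties of the admitting side: substitutability and the law of aggregate demand \citep{KelsoCrawford1982,HatfieldMilgrom2005,HatfieldKojima2009}. Some admission rules used in practice violate substitutability and work well nevertheless \citep{SonmezSwitzer2013}. One explanation is that the violations occur on sets of contracts that the algorithm never encounters. The rule may then be \emph{equivalent} to a well-behaved one: the two give the same outcome of the cumulative offer algorithm in every market.

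\citet{Schlegel2020} showed that this explanation is complete if all students rank the terms of a college in the same known order. A choice function is then equivalent to one satisfying substitutability and the law of aggregate demand if and only if it satisfies the observable versions of the two properties. These functions form a maximal domain for stability and strategy-proofness.

Contract terms often have more than one dimension, however. Students agree that a stipend is desirable, but disagree about programs, campuses or service obligations. Schlegel's construction then breaks down. It uses the largest set of offers that the algorithm can generate within a given set of contracts, and such a set need not exist. The theorem itself also fails (Example~\ref{ex:fail}).

In this paper, we characterize equivalence without assuming monotonicity. For each college and student we allow any family of admissible rankings of their contracts that is closed under truncation. Our main condition is the \emph{pooled law of aggregate demand}. Take any collection of runs of the algorithm, pool the offers that a college received, and delete each offer that it rejected in some run. The condition requires that the remaining offers involve at least as many students as the college admitted in any one run.

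We proceed in four steps. First, we show that this inequality is necessary and sufficient for equivalence to a function satisfying substitutability and the law of aggregate demand, if that function may choose several contracts with a student and demand is counted in students (Theorem~\ref{main}). We also determine when the equivalent function can be taken to choose one contract per student, as Schlegel requires (Theorem~\ref{feasible}). His characterization is the monotone case of that result. Both proofs use an extension lemma in place of his construction.

Second, we remove the law of aggregate demand. For monotone preferences, observable substitutability alone is necessary and sufficient for a substitutable equivalent. For other domains we give the exact condition when several contracts per student are allowed (Theorem~\ref{nolad}).

Third, we extend the maximal domain result to union-closed preference domains, which include all domains given by partial orders of terms (Theorem~\ref{maximal}). The extension adds one requirement on the mechanism: a student cannot change who is matched without changing his own college. For monotone preferences this requirement is redundant.

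Fourth, we show that it matters how demand is counted. If it is counted in contracts, equivalence is NP-complete to decide, even when a single student has two contracts and all others have one (Theorem~\ref{hard}).

\subsection{Related Literature}
Equivalence was introduced by \citet{Schlegel2020} for monotone preferences and by \citet{Jagadeesan2016} for unrestricted preferences. Jagadeesan shows that in his setting it amounts to agreement on sets with one contract per student, and he relates it to unilateral substitutability. Theorem~\ref{feasible} covers these two domains and all domains in between. Its separability condition is an observable version of the Pareto separability of \citet{HatfieldKojima2010}.

Auxiliary functions that choose several contracts with a student are due to \citet{HatfieldKominers2015}. They impose the law of aggregate demand on the number of contracts. \citet{Kadam2017} constructs substitutable completions from unilateral substitutability, and \citet{DoganErdil2026} from a richness condition on the set of possible applicants. Counting students and counting contracts give classes of which neither contains the other (Examples~\ref{ex:fail} and~\ref{ex:count}).

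\citet{HKW2021} introduced the observable conditions and characterized the maximal domain for stability and strategy-proofness. Group-strategy-proofness can fail on that domain \citep{Kasuya2021}, so not all of it can have well-behaved equivalents. \citet{HirataKasuya2026} show that strategy-proofness of the cumulative offer mechanism implies group-strategy-proofness under strong observable substitutability. For unrestricted preferences, the group-strategy-proofness claim in Theorem~\ref{maximal} also follows from these papers. What is new there is the identification of the equivalence class with a maximal domain.

\section{Model and Known Results}
\subsection{Model}
Let $C$, $S$ and $X$ be finite sets of {\bf colleges}, {\bf students} and {\bf contracts}. Contract $x$ involves college $x_C$ and student $x_S$. For $Y\subseteq X$, we write $Y_c$ and $Y_s$ for the contracts in $Y$ involving $c$ and $s$, and $Y_S$ for the set of students with a contract in $Y$.

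A {\bf generalized choice function} for $c$ selects $\Ch_c(Y)\subseteq Y$ from each $Y\subseteq X_c$ and satisfies the irrelevance of rejected contracts \citep{AygunSonmez2013}:
\[
\Ch_c(Y)\subseteq Z\subseteq Y\ \Rightarrow\ \Ch_c(Z)=\Ch_c(Y).\tag{IRC}
\]
It is a {\bf choice function} if it never selects two contracts with the same student. Colleges have choice functions; generalized ones serve only as equivalents. We put $R_c(Y):=Y\setminus\Ch_c(Y)$ and use the following properties, each required for all $Z\subseteq Y\subseteq X_c$.
\begin{itemize}
\item[] {\bf Substitutability:} $R_c(Z)\subseteq R_c(Y)$.
\item[] {\bf Law of aggregate demand:} $|\Ch_c(Z)_S|\le|\Ch_c(Y)_S|$.
\item[] {\bf Law of aggregate demand for contracts:} $|\Ch_c(Z)|\le|\Ch_c(Y)|$.
\end{itemize}
The two laws coincide for choice functions. For a profile $\Ch$ and $Y\subseteq X$, we write $\Ch(Y):=\bigcup_c\Ch_c(Y_c)$ and $R(Y):=Y\setminus\Ch(Y)$.

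A student's preference is a strict ranking of the contracts that he finds acceptable. A {\bf preference domain} specifies for each $c$ and $s$ a nonempty family $\mathcal L_{c,s}$ of {\bf lists}. A list is a sequence of distinct contracts between $c$ and $s$, and we assume that $\mathcal L_{c,s}$ is closed under taking initial segments. A preference of $s$ is {\bf admissible} if, for each $c$, the acceptable contracts with $c$ form a list in $\mathcal L_{c,s}$ when read from best to worst. Comparisons across colleges are unrestricted.

An {\bf allocation} $\mu\subseteq X$ has at most one contract per student. Let $D(\mu)$ be the set of contracts that their students weakly prefer to their assignment in $\mu$. Allocation $\mu$ is {\bf stable} if its contracts are acceptable and $\mu=\Ch(D(\mu))$. By IRC, this is the usual requirement of individual rationality and no blocking.

\subsection{Mechanisms}
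A {\bf mechanism} maps admissible preference profiles to allocations. It is {\bf stable} if its outcomes are. It is {\bf strategy-proof} if no student gains by an admissible misreport, and {\bf group-strategy-proof} if no nonempty group has an admissible misreport that makes all its members strictly better off. It is {\bf enrollment non-bossy} if the set of matched students is unchanged whenever one student changes his report and either stays at the same college, on any terms, or stays unmatched.

\subsection{Examples}
A domain is {\bf monotone} if each $\mathcal L_{c,s}$ consists of the initial segments of one total order $\vartriangleright$ of the contracts between $c$ and $s$. In that case $Y^{\min}$ consists of each student's $\vartriangleright$-least contract in $Y\subseteq X_c$, and $\Ch_c$ is {\bf monotone in contract terms} if always $\Ch_c(Y)\subseteq Y^{\min}$.

More generally, $\vartriangleright$ can be a partial order, and a list is admitted if each of its contracts is preceded by all $\vartriangleright$-greater ones. The empty order gives the {\bf unrestricted} domain. All these domains are {\bf union-closed}: for any two lists in $\mathcal L_{c,s}$, some list in $\mathcal L_{c,s}$ consists of exactly the contracts that occur in either. Domains with a limit on the length of lists fit our model as well, but need not be union-closed.

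\subsection{Cumulative Offers}
A {\bf run} starts from $Y=\emptyset$. At each step, a student without a contract in $\Ch(Y)$ adds to $Y$ his best acceptable contract outside $Y$. The run is complete when no student can move. The {\bf cumulative offer (CO) algorithm} always moves the first available student in a fixed order, and its outcome is $\Ch(Y)$ for the final set $Y$. We use a known fact \citep{HirataKasuya2014,HKW2021}.

\begin{lemma}\label{order}
Fix choice functions, possibly generalized, and preferences. If no run chooses a contract that it has earlier rejected, then all complete runs end in the same set.
\end{lemma}
\begin{proof}
Suppose that $x\ne x'$ can both be offered at a reachable set $Y$. They involve different students, and each can still be offered after the other. By downward induction on $|Y|$, the completions of $Y\cup\{x\}$ and those of $Y\cup\{x'\}$ all end where the completions of $Y\cup\{x,x'\}$ end.
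\end{proof}

A sequence $x^1,\dots,x^m$ in $X_c$ is {\bf observable} if each student's contracts in it form a list in $\mathcal L_{c,s}$ and $x^{i+1}_S\notin\Ch_c(\{x^1,\dots,x^i\})_S$ for all $i<m$. We then also call the set $\{x^1,\dots,x^m\}$ observable. With admissible preferences, the offers to $c$ in any run form an observable sequence. {\bf Observable substitutability} says that $R_c$ weakly grows along each observable sequence. The {\bf observable law of aggregate demand} says that $|\Ch_c|$ does.

Functions $\Ch_c$ and $\Ch'_c$ are {\bf equivalent} if they give the same CO outcome for all admissible preferences and all choice functions of the other colleges. The next lemma adapts an argument of \citet{Schlegel2020}.

\begin{lemma}\label{agree}
A substitutable generalized choice function $\Ch'_c$ is equivalent to $\Ch_c$ if and only if the two agree on all sets that are observable under $\Ch_c$.
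\end{lemma}
\begin{proof}
If they agree on these sets, they generate the same runs. Otherwise take a smallest observable set $Y$ on which they differ. Let exactly the contracts in $Y$ be acceptable, ranked as in a sequence generating $Y$. This sequence is also a run under $\Ch'_c$, so by Lemma~\ref{order} the CO algorithm under $\Ch'_c$ ends in $Y$. By minimality of $Y$, the algorithm under $\Ch_c$ takes the same steps. The outcomes are $\Ch'_c(Y)\ne\Ch_c(Y)$.
\end{proof}

The result that we generalize is the following.
\begin{proposition}[\citealp{Schlegel2020}, Theorems 1 and 2]\label{known}
On a monotone domain, a choice function is equivalent to a choice function satisfying substitutability and the law of aggregate demand if and only if it satisfies observable substitutability and the observable law of aggregate demand. The equivalent function can be taken to be monotone in contract terms.
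\end{proposition}

\section{Results}
\subsection{Equivalent Choice Functions}
We fix a college and omit the subscript $c$. Two examples show what changes without monotonicity. In both, student $s$ has contracts $x,y$ that he may list in either order, and each $e_i$ is the only contract of a further student.

\begin{example}\label{ex:fail}
The college accepts $x$ if it is offered, and otherwise $y$ if it is offered. It rejects $e_1$ exactly when it accepts $x$, and $e_2$ exactly when it accepts $y$. Both observable conditions hold. A substitutable equivalent must reject both $e_1$ and $e_2$ from $\{x,y,e_1,e_2\}$, so it admits at most one student there. It admits two from $\{e_1,e_2\}$. Hence Proposition~\ref{known} fails. On the other hand, the function that always keeps $x$ and $y$, and lets them displace $e_1$ and $e_2$ respectively, is a substitutable equivalent satisfying the law of aggregate demand for contracts.\qed
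\end{example}

\begin{example}\label{ex:count}
Let $\Ch'$ always accept $e_1,e_2,e_3$, reject $x$ exactly when $e_1$ or $e_3$ is offered, and reject $y$ exactly when $e_2$ or $e_3$ is offered. Let $\Ch$ be the same, except that it drops $y$ when $x$ is chosen. The two are equivalent, and $\Ch'$ satisfies substitutability and the law of aggregate demand. The sets $\{e_i,x,y\}$ are observable for $i=1,2,3$. Hence every substitutable equivalent chooses both contracts from $\{x,y\}$, but only $e_3$ from $\{e_3,x,y\}$. No such equivalent is a choice function, and none satisfies the law for contracts.\qed
\end{example}

The obstruction in Example~\ref{ex:fail} appears only when different runs are compared. For observable sets $Y^0,\dots,Y^k$, let
\[
V(Y^0,\dots,Y^k):=\bigcup_{i}Y^i\setminus\bigcup_iR(Y^i).
\]
{\bf Pooled Law of Aggregate Demand:} For all $k\ge0$ and all observable $Y^0,\dots,Y^k$,
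\[
|V(Y^0,\dots,Y^k)_S|\ \ge\ |\Ch(Y^0)|.
\]

\begin{theorem}\label{main}
On any preference domain, a choice function is equivalent to a generalized choice function satisfying substitutability and the law of aggregate demand if and only if it satisfies the pooled law of aggregate demand.
\end{theorem}

Necessity is immediate. For sufficiency we must define choices on sets that no run produces. We first keep track only of which students are admitted. This information is given on a product of families of sets, one family per student, and we show that any one family can be enlarged while the inequality is preserved. Once all sets are covered, we recover the chosen contracts and restore IRC. The proofs of all theorems are in the appendix.

The pooled law can be broken down into more familiar parts. Assume observable substitutability, and let $p=(p_s)_{s\in S}$ be a profile of lists for the college. Let $O(p)$ be the final set of offers when nothing else is acceptable, and let $A(p):=\Ch(O(p))_S$. A list $q$ of student $s$ {\bf succeeds} against $p_{-s}$ if $s\in A(q,p_{-s})$. It then {\bf obtains} the contract that $s$ holds at the end. Otherwise it {\bf fails}. Write $x\gg y$ if, against some $p_{-s}$, one list of $s$ obtains $x$ and a list of $s$ containing $y$ fails.
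\begin{itemize}
\item[] {\bf Term-neutrality:} All lists of $s$ that succeed against the same $p_{-s}$ lead to the same set of admitted students.
\item[] {\bf Non-manipulability} \citep[cf.][]{HKW2021}{\bf :} There is no $x$ with $x\gg x$.
\item[] {\bf Observable separability:} There are no $x,y$, equal or distinct, with $x\gg y$ and $y\gg x$.
\end{itemize}

\begin{proposition}\label{parts}
\begin{enumerate}
\item The pooled law implies observable substitutability, the observable law of aggregate demand, term-neutrality and non-manipulability.
\item On a union-closed domain, these four conditions imply the pooled law.
\item On a monotone domain, observable substitutability implies term-neutrality and observable separability.
\end{enumerate}
\end{proposition}

We can now characterize equivalence in exactly the sense of Proposition~\ref{known}.

\begin{theorem}\label{feasible}
On any preference domain, a choice function is equivalent to a choice function satisfying substitutability and the law of aggregate demand if and only if it satisfies observable substitutability, the observable law of aggregate demand, term-neutrality and observable separability. On a monotone domain, the equivalent function can be taken to be monotone in contract terms.
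\end{theorem}

By Part~3 of Proposition~\ref{parts}, Proposition~\ref{known} is a special case. Example~\ref{ex:fail} violates only term-neutrality, and Example~\ref{ex:count} violates only separability.

Schlegel also shows that a substitutable equivalent requires observable substitutability. His converse needs the observable law of aggregate demand. Our next result shows that this hypothesis can be dropped.

\begin{theorem}\label{nolad}
\begin{enumerate}
\item On a monotone domain, a choice function is equivalent to a substitutable choice function if and only if it satisfies observable substitutability. The equivalent function can be taken to be monotone in contract terms.
\item On any preference domain, a choice function is equivalent to a substitutable generalized choice function if and only if, for all observable $Y^0,\dots,Y^k$,
\[
V(Y^0,\dots,Y^k)\subseteq Y^0\ \Rightarrow\ V(Y^0,\dots,Y^k)=\Ch(Y^0).
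\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part~1 needs a different construction from Schlegel's virtual choice function. Let one student have contracts $x\vartriangleright x'$, let two others have $y$ and $z$, and let the college maximize
\[
\{x'\}\succ\{y,z\}\succ\{x,y\}\succ\{z\}\succ\{y\}\succ\{x\}\succ\emptyset .
\]
This rule is substitutable. Its virtual choice function selects $\{x',y\}$ from $\{x',y\}$ and $\{x'\}$ from $\{x',y,z\}$, which violates IRC.\qed
\end{remark}

\subsection{A Maximal Domain Result}
A choice function has {\bf unit demand} if it never selects more than one contract. By IRC, such a function satisfies substitutability and the law of aggregate demand. A set of choice profiles is {\bf Cartesian} if it is a product over colleges, and {\bf unital} if it contains all unit demand profiles.

\begin{theorem}\label{maximal}
\begin{enumerate}
\item On any preference domain, if every college satisfies the pooled law, the CO mechanism is stable, group-strategy-proof and enrollment non-bossy.
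\item Let the preference domain be union-closed, let $|C|\ge2$, and let each $\mathcal L_{c,s}$ contain a nonempty list. If some college violates the pooled law, there are unit demand choice functions for the other colleges such that no mechanism is stable, strategy-proof and enrollment non-bossy. On a monotone domain, the last property can be omitted.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{main}, this gives the following.

\begin{corollary}
Under the assumptions of Part~2, there is a unique maximal Cartesian, unital domain of choice profiles on which a stable, strategy-proof and enrollment non-bossy mechanism always exists. It consists of the profiles in which each choice function is equivalent to a generalized choice function satisfying substitutability and the law of aggregate demand. The same holds with group-strategy-proofness in place of strategy-proofness.
\end{corollary}

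\subsection{A Hardness Result}
Example~\ref{ex:fail} suggests looking for an analogue of Theorem~\ref{main} in which demand is counted in contracts. We show that this problem is hard already for the following class of choice functions, on the unrestricted domain.

One student has two contracts $x,y$. Every other student has one contract, and these contracts form a set $E\cup\{d_1,d_2,d_3\}$. Call a subset of $N:=E\cup\{x,y\}$ {\bf regular} if it does not contain both $x$ and $y$. An instance is an inclusion-preserving map $F$ from regular sets to subsets of $\{1,2,3\}$ such that
\begin{equation}\label{size}
|F(Y)|=\min\{3,\max\{0,|Y|-5\}\}.
\end{equation}
It is given by its table on sets of size six and seven. Facing $Y$, the college discards $y$ if $x\in Y$. It chooses the remaining part $Y'$ of $Y\cap N$, and each $d_i\in Y$ with $i\notin F(Y')$. This choice function satisfies both observable conditions and non-manipulability.

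\begin{theorem}\label{hard}
It is NP-complete to decide whether a choice function in this class is equivalent to a generalized choice function satisfying substitutability and the law of aggregate demand for contracts.
\end{theorem}

Thus, unless $\mathrm{NP}=\mathrm{coNP}$, this kind of equivalence has no characterization by conditions whose violations have short, efficiently checkable certificates.

\section{Conclusion}
Equivalence to substitutability and the law of aggregate demand can be characterized on every preference domain in our model, provided that demand is counted in students. Monotonicity is what makes comparisons across runs unnecessary. Two questions remain open. We have not characterized equivalence to a substitutable function that chooses one contract per student when both monotonicity and the law of aggregate demand are dropped. And the necessity part of our maximal domain result is proved only for union-closed domains.

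\begin{thebibliography}{99}
\bibitem[Ayg\"un and S\"onmez(2013)]{AygunSonmez2013} Ayg\"un, O. and S\"onmez, T. (2013): ``Matching with Contracts: Comment.'' \emph{American Economic Review}, 103(5): 2050--2051.
\bibitem[Barber\`a et~al.(2016)]{BBM2016} Barber\`a, S., Berga, D., and Moreno, B. (2016): ``Group Strategy-Proofness in Private Good Economies.'' \emph{American Economic Review}, 106(4): 1073--1099.
\bibitem[Danilov and Koshevoy(2005)]{DK2005} Danilov, V. and Koshevoy, G. (2005): ``Mathematics of Plott Choice Functions.'' \emph{Mathematical Social Sciences}, 49: 245--272.
\bibitem[Do\u{g}an and Erdil(2026)]{DoganErdil2026} Do\u{g}an, B. and Erdil, A. (2026): ``Matching with Attributes.'' arXiv:2612.39028.
\bibitem[Hatfield and Kojima(2009)]{HatfieldKojima2009} Hatfield, J.~W. and Kojima, F. (2009): ``Group Incentive Compatibility for Matching with Contracts.'' \emph{Games and Economic Behavior}, 67(2): 745--749.
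\bibitem[Hatfield and Kojima(2010)]{HatfieldKojima2010} Hatfield, J.~W. and Kojima, F. (2010): ``Substitutes and Stability for Matching with Contracts.'' \emph{Journal of Economic Theory}, 145(5): 1704--1723.
\bibitem[Hatfield and Kominers(2015)]{HatfieldKominers2015} Hatfield, J.~W. and Kominers, S.~D. (2015): ``Hidden Substitutes.'' In \emph{Proceedings of the Sixteenth ACM Conference on Economics and Computation}, 37.
\bibitem[Hatfield et~al.(2021)]{HKW2021} Hatfield, J.~W., Kominers, S.~D., and Westkamp, A. (2021): ``Stability, Strategy-Proofness, and Cumulative Offer Mechanisms.'' \emph{Review of Economic Studies}, 88(3): 1457--1502.
\bibitem[Hatfield and Milgrom(2005)]{HatfieldMilgrom2005} Hatfield, J.~W. and Milgrom, P.~R. (2005): ``Matching with Contracts.'' \emph{American Economic Review}, 95(4): 913--935.
\bibitem[Hirata and Kasuya(2014)]{HirataKasuya2014} Hirata, D. and Kasuya, Y. (2014): ``Cumulative Offer Process is Order-Independent.'' \emph{Economics Letters}, 124(1): 37--40.
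\bibitem[Hirata and Kasuya(2017)]{HirataKasuya2017} Hirata, D. and Kasuya, Y. (2017): ``On Stable and Strategy-Proof Rules in Matching Markets with Contracts.'' \emph{Journal of Economic Theory}, 168: 27--43.
\bibitem[Hirata and Kasuya(2026)]{HirataKasuya2026} Hirata, D. and Kasuya, Y. (2026): ``Strong Observable Substitutability and the Cumulative Offer Mechanism.'' arXiv:2608.27784.
\bibitem[Jagadeesan(2019)]{Jagadeesan2016} Jagadeesan, R. (2019): ``Cadet-Branch Matching in a Kelso-Crawford Economy.'' \emph{American Economic Journal: Microeconomics}, 11(3): 191--224.
\bibitem[Kadam(2017)]{Kadam2017} Kadam, S.~V. (2017): ``Unilateral Substitutability Implies Substitutable Completability in Many-to-One Matching with Contracts.'' \emph{Games and Economic Behavior}, 102: 56--68.
\bibitem[Kasuya(2021)]{Kasuya2021} Kasuya, Y. (2021): ``Group Incentive Compatibility and Welfare for Matching with Contracts.'' \emph{Economics Letters}, 202.
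\bibitem[Kelso and Crawford(1982)]{KelsoCrawford1982} Kelso, A. and Crawford, V.~P. (1982): ``Job Matching, Coalition Formation, and Gross Substitutes.'' \emph{Econometrica}, 50(6): 1483--1504.
\bibitem[Schlegel(2020)]{Schlegel2020} Schlegel, J.~C. (2020): ``Equivalent Choice Functions and Stable Mechanisms.'' \emph{Games and Economic Behavior}, 123: 41--53. arXiv:1812.10326.
\bibitem[S\"onmez and Switzer(2013)]{SonmezSwitzer2013} S\"onmez, T. and Switzer, T.~B. (2013): ``Matching with (Branch-of-Choice) Contracts at the United States Military Academy.'' \emph{Econometrica}, 81(2): 451--488.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{main}}
In Appendices A--C, $X$ denotes the contracts of the fixed college. Under observable substitutability, Lemma~\ref{order} and the definitions give three facts.
\begin{itemize}
\item[(F1)] If $s\notin A(p)$, all of $p_s$ lies in $R(O(p))$. If $s\in A(p)$, he holds his last offer and his earlier offers are rejected.
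\item[(F2)] An observable set $Y$ equals $O(p)$ for the lists $p$ read off a sequence generating it. We call $p$ a \emph{profile of} $Y$.
\item[(F3)] If $Y$ is observable and $x\in R(Y)$, then some observable $Z\subseteq Y$ has $x\in Z$ and $x_S\notin\Ch(Z)_S$. Indeed, stop the sequence just before the student's next offer after $x$, or take $Z=Y$ if there is none.
\end{itemize}

We begin with two lemmata. For each student $s$, let $\mathcal F_s$ be a family of subsets of $X_s$ that contains $\emptyset$. Let $\mathcal F$ consist of the sets $Y$ with $Y_s\in\mathcal F_s$ for all $s$. An \emph{admission rule} on $\mathcal F$ assigns a set $a(Y)\subseteq Y_S$ to each $Y\in\mathcal F$. Student $s$ \emph{survives} a collection $\mathcal Y\subseteq\mathcal F$ if one of his contracts lies in some member of $\mathcal Y$, but in no member $Y$ with $s\notin a(Y)$. The rule is \emph{coherent} if at least $|a(Y)|$ students survive $\mathcal Y$ whenever $Y\in\mathcal Y$.

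\begin{lemma}\label{extend}
Every coherent admission rule extends to a coherent rule $a$ on all subsets of $X$. For such an extension, let
\[
K_a(Y):=\{x: x\in Z\text{ and }x_S\notin a(Z)\text{ for some }Z\subseteq Y\}.
\]
Then $(Y\setminus K_a(Y))_S=a(Y)$, and $|a(Z)|\le|a(Y)|$ for all $Z\subseteq Y$.
\end{lemma}
\begin{proof}
It suffices to add one set $D\subseteq X_s$ to one family $\mathcal F_s$. Let $Z$ range over the members of $\mathcal F$ with $Z_s=\emptyset$. Call $E\in\mathcal F_s$ \emph{good} for $Z$ if $s\in a(Z\cup E)$, and \emph{bad} otherwise. If $E,E'$ are both good or both bad, all survivors of $\{Z\cup E,Z\cup E'\}$ lie in $a(Z\cup E)\cap a(Z\cup E')$. By coherence, $a(Z\cup E)=a(Z\cup E')$.

Let $U$ be the union of all sets in $\mathcal F_s$, and $N(Z)$ the union of those that are bad for $Z$. If $D\cap U\not\subseteq N(Z)$, a good set exists. We then call $D$ good and let $a(Z\cup D)$ be the common value for good sets. Otherwise we call $D$ bad and put $a(Z\cup D):=a(Z)$.

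To check coherence, take a collection $\mathcal Y$ in the enlarged family. Form $\mathcal Y'\subseteq\mathcal F$ as follows. Keep the members that lie in $\mathcal F$. If $D$ is bad for $Z$, replace $Z\cup D$ by all sets $Z\cup E$ with $E\in\mathcal F_s$ bad. If $D$ is good, replace it by $Z\cup E_Z$ for one good $E_Z\in\mathcal F_s$. The rule takes the same values on $\mathcal Y'$ as on $\mathcal Y$, and a student other than $s$ survives $\mathcal Y'$ if and only if he survives $\mathcal Y$. It remains to choose the sets $E_Z$ so that $s$ does not survive $\mathcal Y'$ if he does not survive $\mathcal Y$.

Suppose that $s$ does not survive $\mathcal Y$. Let $\mathcal E:=\{Y_s:Y\in\mathcal Y',\,s\notin a(Y)\}$, which does not depend on the sets $E_Z$. Every contract in $U$ that occurs in $\mathcal Y$ lies in a member of $\mathcal E$. For each $Z\cup D\in\mathcal Y$ with $D$ good, pick $x\in(D\cap U)\setminus N(Z)$ and let $E_Z\in\mathcal E$ contain $x$. As $x\notin N(Z)$, the set $E_Z$ is good for $Z$. Now every contract of $s$ that occurs in $\mathcal Y'$ lies in a member of $\mathcal E$, so $s$ does not survive $\mathcal Y'$.

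For the last claims, note that $(Y\setminus K_a(Y))_S$ is the set of survivors of the collection of all subsets of $Y$. It is contained in $a(Y)$ and has at least $|a(Z)|$ elements for each $Z\subseteq Y$.
\end{proof}

The second lemma is an explicit form of the ``Plottization'' of \citet{DK2005}.

\begin{lemma}\label{hull}
Let $K$ be an inclusion-preserving map with $K(Y)\subseteq Y$. For each $Y$ there is a largest set $\bar Y\supseteq Y$ with $\bar Y\setminus Y\subseteq K(\bar Y)$. The map $Y\mapsto\bar Y$ preserves inclusion, and
\[
\Ch^K(Y):=Y\setminus K(\bar Y)=\bar Y\setminus K(\bar Y)
\]
is a substitutable generalized choice function.
\end{lemma}
\begin{proof}
The sets $W\supseteq Y$ with $W\setminus Y\subseteq K(W)$ include $Y$ and are closed under unions, so $\bar Y$ exists. If $Z\subseteq Y$, then $\bar Z\cup Y$ is one of these sets, so $\bar Z\subseteq\bar Y$. This gives substitutability. If also $\Ch^K(Y)\subseteq Z$, then $\bar Y\setminus Z\subseteq K(\bar Y)$. Hence $\bar Y=\bar Z$, which gives IRC.
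\end{proof}

\begin{proof}[Proof of the theorem]
Let $\Ch'$ be an equivalent with the two properties, and let $W:=\bigcup_iY^i$. By Lemma~\ref{agree} and substitutability, $\Ch'(W)\subseteq V(Y^0,\dots,Y^k)$. By the law of aggregate demand, $|\Ch'(W)_S|\ge|\Ch(Y^0)|$. This proves necessity.

Conversely, assume the pooled law. If $Y\subset Y'$ are consecutive sets along an observable sequence, then $V(Y,Y')=\Ch(Y')\setminus R(Y)$. This set has at least $|\Ch(Y')|$ elements, which gives observable substitutability. It has at least $|\Ch(Y)|$ elements, which gives the observable law of aggregate demand.

Let $\mathcal F_s$ consist of the sets underlying the lists of $s$. If $Y$ is the set of contracts listed in $p$, put $a(Y):=A(p)$. For profiles $p^0,\dots,p^k$, (F1) shows that a contract $x\in V(O(p^0),\dots,O(p^k))$ is listed in some $p^i$, but in no $p^j$ with $x_S\notin A(p^j)$. For two profiles listing the same contracts, this gives $V(O(p^0),O(p^1))_S\subseteq A(p^0)\cap A(p^1)$, so $A(p^0)=A(p^1)$ by the pooled law. Thus $a$ is well defined. The same observation and the pooled law show that it is coherent.

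Extend $a$ by Lemma~\ref{extend}, and let $\Ch':=\Ch^{K}$ for $K:=K_a$. Then $\Ch'$ is substitutable and $\Ch'(Y)_S=a(\bar Y)$, so it satisfies the law of aggregate demand. Let $Y$ be observable. By (F2), $a(Z)=\Ch(Z)_S$ for all observable $Z$, so (F3) gives $R(Y)\subseteq K(Y)$. Hence $\Ch'(Y)\subseteq\Ch(Y)$. Moreover, $|\Ch'(Y)|\ge|a(\bar Y)|\ge|a(Y)|=|\Ch(Y)|$. So the two functions agree on $Y$, and Lemma~\ref{agree} applies.
\end{proof}

\section{Proofs of Proposition~\ref{parts} and Theorem~\ref{feasible}}
Say that a list \emph{dominates} another list of the same student if it succeeds against every profile against which the other succeeds.

\begin{lemma}\label{dominate}
Assume both observable conditions and term-neutrality. Let $q_s$ dominate $p_s$ for every $s$. Then $|A(p)|\le|A(q)|$, and if $p_s$ fails against $p_{-s}$, it fails against $q_{-s}$.
\end{lemma}
\begin{proof}
It suffices to show that replacing one list $p_t$ by $q_t$ does not lower the number of admitted students and admits no new student other than $t$. If $p_t$ succeeds, so does $q_t$, and term-neutrality applies. Suppose that $p_t$ fails. A complete run without $t$ can be continued to a complete run with any list $r$ of $t$. By the observable conditions,
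\[
A(r,p_{-t})\setminus\{t\}\subseteq A(\emptyset,p_{-t})\quad\text{and}\quad|A(r,p_{-t})|\ge|A(\emptyset,p_{-t})|.
\]
Taking $r=p_t$ gives $A(p)=A(\emptyset,p_{-t})$. Taking $r=q_t$ gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{parts}]
1. The observable conditions were derived in Appendix~A. Let $q$ obtain $x$ against $p_{-s}$, and let $q'$ be another list of $s$. Put $Y:=O(q,p_{-s})$ and $Y':=O(q',p_{-s})$. By (F1), a student other than $s$ with a contract in $V(Y,Y')$ is admitted in both runs. If $q'$ succeeds, the pooled law therefore forces the two admitted sets to be equal. If $q'$ fails, then
\begin{equation}\label{two}
V(Y,Y')_S\subseteq A(q,p_{-s})\quad\text{and}\quad V(Y,Y')_s\subseteq\{x\}.
\end{equation}
The pooled law forces $x\in V(Y,Y')$, so $x$ is not in $q'$.

2. Let $Y^0,\dots,Y^k$ be observable, and let $q_s$ list exactly $\bigcup_iY^i_s$. By non-manipulability, $q_s$ dominates every list made from its contracts. Lemma~\ref{dominate} gives $|A(q)|\ge|\Ch(Y^0)|$. Let $s$ obtain $x$ at $q$, and suppose that $x\in R(Y^i)$. Take $Z\subseteq Y^i$ as in (F3) and a profile $p$ of $Z$. Then $p_s$ contains $x$ and fails against $p_{-s}$, hence against $q_{-s}$. This gives $x\gg x$, a contradiction. So all contracts obtained at $q$ lie in $V(Y^0,\dots,Y^k)$.

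3. If a list obtains $x$, every list containing $x$ agrees with it up to $x$ and produces the same run. Of two successful lists, the longer contains the contract obtained by the shorter, which gives term-neutrality. A failing list must end before $x$. Hence $x\gg y$ implies $y\vartriangleright x$, which gives separability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{feasible}]
Let $\Ch'$ be an equivalent choice function with the two properties. Theorem~\ref{main} and Proposition~\ref{parts} give the first three conditions and non-manipulability. Suppose that $x\gg y$, so $x\neq y$, and let $Y,Y'$ be the corresponding sets in \eqref{two}. The set $\Ch'(Y\cup Y')$ lies in $V(Y,Y')$ and involves at least $|A(q,p_{-s})|$ students. By \eqref{two}, it contains $x$. As $y\in Y'$, substitutability gives $x\in\Ch'(\{x,y\})$. Since $\Ch'$ cannot choose both contracts, $y\gg x$ is impossible.

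Conversely, assume the four conditions. Let $N(p_{-s})$ be the set of contracts in lists of $s$ that fail against $p_{-s}$. Separability implies non-manipulability, so a list fails against $p_{-s}$ if and only if it is contained in $N(p_{-s})$.

For fixed $s$, these sets are nested. Suppose instead that neither of $N(p_{-s})$ and $N(p'_{-s})$ contains the other. Then some list fails against $p_{-s}$ and succeeds against $p'_{-s}$, obtaining a contract $x\in N(p_{-s})$. Symmetrically, some $y\in N(p'_{-s})$ is obtained against $p_{-s}$. This gives $x\gg y$ and $y\gg x$, a contradiction.

Order each $X_s$ totally so that all sets $N(p_{-s})$ are lower sets. On a monotone domain, use the reverse of $\vartriangleright$. A nonempty list succeeds against $p_{-s}$ exactly when its highest contract in this order lies outside $N(p_{-s})$. Hence a list dominates every list whose highest contract is not higher.

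Write ${\downarrow}Y$ for the contracts that are weakly below a contract of the same student in $Y$, and likewise for lists and profiles. Put $a({\downarrow}p):=A(p)$. If ${\downarrow}p={\downarrow}q$, the lists $p_s$ and $q_s$ dominate each other, and Lemma~\ref{dominate} gives $A(p)=A(q)$. So $a$ is an admission rule on the product of the families $\{{\downarrow}p_s:p_s\in\mathcal L_{c,s}\}$.

To see that $a$ is coherent, take $p^0,\dots,p^k$, and let $q_s$ be a list among the $p^i_s$ with the largest lower set. By Lemma~\ref{dominate}, $|A(q)|\ge|A(p^i)|$ for all $i$. If $s\in A(q)$, the highest contract of $q_s$ lies outside $N(q_{-s})$. If $s\notin A(p^i)$, the lemma gives ${\downarrow}p^i_s\subseteq N(q_{-s})$. So every student in $A(q)$ survives $\{{\downarrow}p^0,\dots,{\downarrow}p^k\}$.

Extend $a$ by Lemma~\ref{extend}. Let $\Ch'(Y)$ consist of the highest contract in $Y_s$ for each $s\in a({\downarrow}Y)$. The law of aggregate demand holds by that lemma. For substitutability, let $Z\subseteq Y$ and let $x\in Z_s$ be rejected from $Z$. If $x$ is not highest in $Y_s$, it is rejected from $Y$. Otherwise $s\notin a({\downarrow}Z)$ and $({\downarrow}Y)_s=({\downarrow}Z)_s\subseteq K_a({\downarrow}Y)$, so $s\notin a({\downarrow}Y)$. Substitutability and the law of aggregate demand imply IRC \citep{AygunSonmez2013}.

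Finally, let $Y$ be observable with profile $p$. Then $\Ch'(Y)_S=A(p)=\Ch(Y)_S$. If $s$ obtains $x$ at $p$, the list of his earlier offers fails against $p_{-s}$, while $x\notin N(p_{-s})$. So $x$ is highest in $Y_s$, and $\Ch'(Y)=\Ch(Y)$. On a monotone domain, $\Ch'(Y)\subseteq Y^{\min}$ for all $Y$ by construction.
\end{proof}

\section{Proof of Theorem~\ref{nolad}}
\begin{proof}
1. Necessity follows from Lemma~\ref{agree}. Assume observable substitutability. For a set $W$, let $W^\circ$ be the union of its observable subsets. Each $W^\circ_s$ is an initial segment of $\vartriangleright$, so some profile $p$ lists exactly $W^\circ$. Every observable sequence in $W$ is a run at $p$. By Lemma~\ref{order}, $W^\circ=O(p)$ is observable, and $R(Z)\subseteq R(W^\circ)$ for all observable $Z\subseteq W$. Therefore
\[
K(W):=R(W^\circ)\cup(W\setminus W^{\min})
\]
preserves inclusion. By Lemma~\ref{hull}, $\Ch^K$ is substitutable and satisfies IRC. It chooses within $Y^{\min}$, so it is a choice function that is monotone in contract terms.

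Let $Y$ be observable and $W:=\bar Y$, so that $Y\subseteq W^\circ\subseteq W$. Suppose that $W_s\ne Y_s$. Since $Y_s$ is an initial segment, the $\vartriangleright$-least contract $w$ of $W_s$ lies outside $Y$. Hence $w\in K(W)$, and as $w\in W^{\min}$, we have $w\in R(W^\circ)$. Since $W_s^\circ$ is an initial segment, $W^\circ_s=W_s$, and by (F1) all of $W_s$ is rejected from $W^\circ$. It follows that $W^\circ=W$ and $\Ch(W)\subseteq Y$. By IRC, $\Ch(W)=\Ch(Y)$, and by (F1), $\Ch(W)\subseteq W^{\min}$. Thus $\Ch^K(Y)=W\setminus K(W)=\Ch(Y)$, and Lemma~\ref{agree} applies.

2. Let $\Ch'$ be a substitutable equivalent. Put $W:=\bigcup_iY^i$ and suppose that $V:=V(Y^0,\dots,Y^k)\subseteq Y^0$. Then $\Ch'(W)\subseteq V\subseteq\Ch(Y^0)\subseteq Y^0\subseteq W$. By IRC, $\Ch'(W)=\Ch'(Y^0)=\Ch(Y^0)$, so $V=\Ch(Y^0)$.

Conversely, let $K(W)$ be the union of the sets $R(Z)$ over observable $Z\subseteq W$. For observable $Y^0$, let $Y^1,\dots,Y^k$ be the other observable subsets of $\overline{Y^0}$. Together with $Y^0$ they cover $\overline{Y^0}$, so $V(Y^0,\dots,Y^k)=\Ch^K(Y^0)\subseteq Y^0$. The condition gives $\Ch^K(Y^0)=\Ch(Y^0)$.
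\end{proof}

\section{Proof of Theorem~\ref{maximal}}
\begin{proof}[Proof of Part 1]
If no rejection is reversed, the CO outcome $\mu$ is an allocation and $D(\mu)$ is the final set of offers. So $\mu$ is stable. For the other claims, replace each $\Ch_c$ by the equivalent $\Ch'_c$ of Theorem~\ref{main}. This leaves runs at admissible profiles unchanged. We now allow arbitrary preferences, and write $O(\succ)$ for the final set of offers.

Call $W$ \emph{closed} for $\succ$ if it contains every acceptable $x$ such that all contracts that $x_S$ prefers to $x$ lie in $R'(W)$. The set $O(\succ)$ is closed. By substitutability and induction along a run, it is contained in every closed set. We use the following counting fact.
\begin{itemize}
\item[(C)] If $W$ is closed for $\succ$, contains only acceptable contracts, and no student is chosen from $W$ by two colleges, then $\Ch'(W)_S$ is the set of students matched at $\succ$.
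\end{itemize}
Indeed, an unmatched student has all his acceptable contracts in $R'(O(\succ))\subseteq R'(W)$. So $\Ch'(W)_S$ contains only matched students. Summing the law of aggregate demand over colleges shows that it contains all of them.

For group-strategy-proofness we use a reshuffling argument in the spirit of \citet{BBM2016}. Let $x\in R'(O(\succ))$, and obtain $\succ^*$ by moving $x$ to the top of the ranking of $s:=x_S$. We claim that $O(\succ^*)=O(\succ)$. A set that is closed for $\succ$ and contains $x$ is closed for $\succ^*$, so $O(\succ^*)\subseteq O(\succ)$. The contracts of $s$ in $R'(O(\succ))$ form an initial segment $B$ of both rankings. Truncate both after $B$. At the truncation of $\succ$, student $s$ is unmatched, and the final set is closed for the truncation of $\succ^*$. By (C), $s$ is unmatched there too. Hence $B\subseteq R'(O(\succ^*))$. It follows that $O(\succ^*)$ is closed for $\succ$, which proves the claim.

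Suppose that a group $S'$ changes the profile from $\succ$ to $\succ'$ and each $s\in S'$ receives a strictly better contract $x_s$. Then $x_s\in R'(O(\succ))$. Move these contracts to the top one at a time, obtaining $\succ^*$ with $O(\succ^*)=O(\succ)$. Let $W$ be $O(\succ')$ without the rejected contracts of members of $S'$. By IRC, each $x_s$ is chosen from $W$, and $W$ is closed for $\succ^*$. So $O(\succ)\subseteq W$ and $x_s\in R'(W)$, a contradiction.

For non-bossiness, fix the reports of all students but $s$. Delete the rejected contracts of $s$ from a final set of offers. By IRC and (C), the same students are matched as when $s$ lists only his assignment, or nothing if he has none. So the matched set depends on his report only through his assignment. Now suppose that he can obtain two contracts $x,x'$ with the same college. Then he obtains each by listing it alone, so the reports $(x,x')$ and $(x',x)$ yield $x$ and $x'$ respectively. Start from the offers $\{x,x'\}$ and let the other students run the algorithm. The final set meets the hypotheses of (C) for both reports. Hence the two matched sets are equal.
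\end{proof}

\begin{proof}[Proof of Part 2]
Steps 2 and 3 are versions of the necessity results of \citet{HKW2021}, and Step 1 uses the uniqueness argument of \citet{HirataKasuya2017}. We include proofs to cover our preference domains.

Fix $c$ and a second college, the \emph{rival}. For each student $s$, fix a contract $s'$ with the rival that he may list alone. The rival has unit demand and a ranking of these contracts, and all further colleges reject everything. Suppose that for each such ranking there is a stable, strategy-proof and enrollment non-bossy mechanism $\mathcal M$. We show that $\Ch_c$ satisfies the pooled law.

\emph{Step 1. If no observable sequence of length less than $m$ reverses a rejection, then $\mathcal M$ gives the CO outcome at all profiles with fewer than $m$ acceptable contracts with $c$.}

Take a counterexample with the fewest acceptable contracts, with outcomes $\mu\ne\mu'$. Both are stable. Some student has a different contract in each; otherwise $\mu\subseteq D(\mu')$ and $\mu'\subseteq D(\mu)$, and IRC gives $\mu=\Ch(\mu\cup\mu')=\mu'$. Truncate his ranking after the better contract. The mechanism that gave him this contract still does, and the other leaves him unmatched. For $\mathcal M$ this follows from strategy-proofness, and for the CO algorithm from Lemma~\ref{order}. We have found a smaller counterexample.

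\emph{Step 2. Observable substitutability holds.}

Otherwise take a shortest observable sequence $x^1,\dots,x^m$ that reverses a rejection. Let $Y$ be its set, $Y^-:=Y\setminus\{x^m\}$, and $x\in R_c(Y^-)\cap\Ch_c(Y)$. By IRC, $x^m\in\Ch_c(Y)$, so $s:=x_S$ differs from $t:=x^m_S$. The rival ranks $s'$ above $t'$. Let all students list their contracts in $Y$ in the order of the sequence. In addition, $s$ may append $s'$, and $t$ may insert $t'$ just before $x^m$.

At such a profile, $\mathcal M$ gives no student a contract in $Y$ other than his last. For if he truncates after an earlier one, Step~1 applies and an initial part of the sequence shows that he is unmatched; strategy-proofness then excludes that contract. Hence, for the outcome $\mu$, the set $D(\mu)_c$ is $Y^-$ if $t$ gets $t'$, and $Y$ otherwise.

With no rival contract listed, stability gives $x$ to $s$. So $x$ is his last contract, and $s\notin\Ch_c(Y^-)_S$. If $t$ inserts $t'$, stability gives him $t'$, and $s$ is unmatched. If $s$ now appends $s'$, strategy-proofness denies him a contract with $c$, so stability gives him $s'$. Then $t$ does not get $t'$, so $D(\mu)_c=Y$ and $s$ gets $x$. This is a contradiction. By Step~1, $\mathcal M$ is the CO mechanism.

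\emph{Step 3. The observable law of aggregate demand holds.}

Otherwise, the last offer $x^m$ of some observable sequence, made by $t$, displaces contracts $y_1,y_2$ of two other students $s_1,s_2$. These are their last contracts in the sequence. Let $p$ be the profile of the sequence, and let $p'$ omit $y_2$. Then $s_2\notin A(p')$. The rival ranks $s_1'$ above $s_2'$ above $t'$. Students report $p$, except that $s_1$ appends $s_1'$ and we make the following insertions.

If $s_1\in A(p')$, let $s_2$ append $s_2'$. He is then unmatched. By omitting $y_2$, he gets $s_2'$.

If $s_1\notin A(p')$, let $s_2$ insert $s_2'$ just before $y_2$, and let $t$ insert $t'$ just before $x^m$. Follow the sequence until $s_2$ offers $s_2'$. From then on, $t'$ is rejected when offered. The offers to $c$ continue to $O(p')$. Then $s_1$ displaces $s_2$ at the rival, the offers to $c$ continue to $O(p)$, and $s_2$ is unmatched. If $s_2$ omits $s_2'$, the run stops when $t$ offers $t'$, and $s_2$ gets $y_2$.

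Both cases contradict strategy-proofness.

\emph{Step 4.} At profiles where only contracts with $c$ are acceptable, strategy-proofness gives non-manipulability, and enrollment non-bossiness gives term-neutrality. Part~2 of Proposition~\ref{parts} yields the pooled law. On a monotone domain, Part~3 of that proposition supplies both conditions, and non-bossiness is not used.
\end{proof}

\section{Proof of Theorem~\ref{hard}}
\begin{proof}
The observable sets are those that do not contain both $x$ and $y$. We claim that an equivalent of the required kind exists if and only if $F$ extends to an inclusion-preserving map $G$ on all subsets of $N$ with $|G(Y\cup\{w\})|\le|G(Y)|+1$ for all $Y$ and $w$. Given $\Ch'$, take $G(Y):=\{i:d_i\in R'(Y\cup\{d_1,d_2,d_3\})\}$. Given $G$, reject from $Y$ exactly the $d_i\in Y$ with $i\in G(Y\cap N)$. Lemma~\ref{agree} proves the claim. Any such $G$ equals $\{1,2,3\}$ on sets of size at least nine, so the problem is in NP.

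\emph{Construction.} We reduce from 3-SAT. Call $1,2,3$ \emph{colors}; colors $1$ and $2$ also stand for true and false. We give each five-element set $v\subseteq E$ a \emph{type} $(\alpha,\beta)$, meaning $F(v\cup\{x\})=\{\alpha\}$ and $F(v\cup\{y\})=\{\beta\}$. The default type is $(3,3)$.

There is a \emph{signal} for each variable occurring in the formula, and there are four signals $r_0,\dots,r_3$ for each clause. Each signal $z$ has its own six elements $z_0,\dots,z_5$ of $E$.

For the $j$th literal of each clause there is a \emph{switch} $B=\{b_1,\dots,b_6\}$ of six further elements. Let $\kappa\in\{1,2\}$ be the value of the variable that makes the literal false, and let $\bar\kappa:=3-\kappa$. The set $B\setminus\{b_1\}$ has type $(1,2)$, and the other five-element subsets of $B$ have type $(\bar\kappa,\bar\kappa)$. The switch has three \emph{ports}. The control port $\{b_3,b_4,b_5\}$ is linked to the signal of the variable. The data ports $\{b_1,b_5,b_6\}$ and $\{b_1,b_4,b_6\}$ are linked to $r_{j-1}$ and $r_j$.

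For a link from a port $\{w_1,w_2,w_3\}$ to a signal $z$, put
\begin{align*}
u^0&:=\{w_1,w_2,w_3,z_1\},&u^1&:=\{w_2,w_3,z_1,z_2\},\\
u^2&:=\{w_3,z_1,z_2,z_3\},&u^3&:=\{z_1,z_2,z_3,z_4\}.
\end{align*}
Each set $u^i\cup\{z_0\}$ has type $(1,2)$. In addition, $\{z_1,\dots,z_5\}$ has type $(1,3)$ if $z$ is a signal $r_0$, and type $(3,2)$ if $z$ is a signal $r_3$. We call these five-element sets the \emph{sets of $z$}. Sets of different signals share at most two elements. A set of $z$ meets a switch only within the port linked to $z$, if there is one.

A six-element subset of $E$ gets $F=\{1\}$ if it is a switch, and $F=\{3\}$ otherwise. To complete $F$, we check that the six-element subsets of a regular seven-element set show at most two colors. For subsets of $E$, only $1$ and $3$ occur. Consider $T\cup\{x\}$ or $T\cup\{y\}$ with $T\subseteq E$. If $T$ is a switch, only $1$ and $2$ occur. If $T$ is not a switch but contains five elements of one, all its other five-element subsets have default type. Otherwise all its non-default subsets are sets of signals, and these have $\alpha\in\{1,3\}$ and $\beta\in\{2,3\}$. So $F$ can be completed to an instance, in polynomial time.

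\emph{An extension gives a satisfying assignment.} For four-element $u\subseteq E$, the set $G(u\cup\{x,y\})$ has at most one element, since $F(u\cup\{x\})=\emptyset$. Call this element the color of $u$, if it exists. For $v$ of type $(\alpha,\beta)$, the set $G(v\cup\{x,y\})$ has at most two elements. It contains $\alpha$, $\beta$ and the colors of the four-element subsets of $v$. If it has two elements, all these subsets have a color. In particular, the subsets of a set of type $(1,2)$ have color $1$ or $2$, and the subsets of a default set cannot show both $1$ and $2$.

The sets $u^i\cup u^{i+1}$ have default type. So all $u^i$ in the links of $z$ have the same color in $\{1,2\}$, which we call the value of $z$. Each $r_0$ has value $1$, and each $r_3$ has value $2$. If a four-element subset $u$ of a switch contains a port, then $u\cup u^0$ has default type for the link at that port. So if $u$ has color $1$ or $2$, this color is the value of the linked signal.

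Suppose that the $j$th literal of a clause is false, so that its variable has value $\kappa$. The set $\{b_3,b_4,b_5,b_6\}$ lies in $B\setminus\{b_1\}$ and contains the control port, so it has color $\kappa$. It also lies in $B\setminus\{b_2\}$, which has type $(\bar\kappa,\bar\kappa)$. Hence the subset $\{b_1,b_4,b_5,b_6\}$ of $B\setminus\{b_2\}$ has color $1$ or $2$. It contains both data ports, so $r_{j-1}$ and $r_j$ have the same value. Since $r_0$ and $r_3$ differ, some literal of the clause is true.

\emph{A satisfying assignment gives an extension.} Give the signals of variables their truth values. In each clause, pick a true literal, say the $j$th. Give $r_i$ the value $1$ for $i<j$ and $2$ for $i\ge j$. Color the four-element sets $u\subseteq E$ as follows.
\begin{itemize}
\item If $u$ lies in a set of a signal, it gets the value of that signal.
\item If $u$ lies in the switch of a false literal, it gets $\kappa$ if it contains the control port. Otherwise it gets the common value of the two signals at the data ports.
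\item If $u$ lies in the switch of a true literal, it gets $\bar\kappa$ if $b_1\notin u$, and $3$ otherwise.
\item All other sets get $3$.
\end{itemize}
The cases are disjoint. No four-element set contains both the control port and a data port of a switch. Hence a subset of a switch that contains a port has either color $3$ or the value of the linked signal.

We claim that for each five-element $v\subseteq E$, its type and the colors of its four-element subsets involve at most two colors. For sets of signals and subsets of switches, this is immediate from the rules. Suppose that a default set $v$ has subsets of colors $1$ and $2$. These share three elements. They cannot come from two signals or two switches, by the intersection bounds. They cannot come from one signal, since their colors differ, or from one switch, since $v$ would then lie in it. So one comes from a signal and the other from a switch, and they share the port that links the two. Their colors then agree, a contradiction.

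Define $G$ on the sets containing $x$ and $y$ as follows. It is empty on sets of size at most five. On $u\cup\{x,y\}$ of size six, it consists of the color of $u$. On $v\cup\{x,y\}$ of size seven, it is a two-element set containing the colors in the claim. On larger sets it is $\{1,2,3\}$. Then $G$ preserves inclusion and satisfies \eqref{size} on all subsets of $N$, so it is the required extension.
\end{proof}

\end{document}
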